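# Transformations of Logic Programs on Infinite Lists without Stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettorossi, Proietti, and Senni proved that their unfold/fold rules for ω-programs, which include negative unfolding and negative folding, preserve the perfect model of a locally stratified program along every *admissible* transformation sequence. We remove the stratification hypothesis. We give two conditions on the way a sequence derives literals from one another, and we prove that under these conditions a larger set of rules preserves the well-founded model of an arbitrary ω-program. As in their system, folding uses non-recursive definitions. Every admissible sequence satisfies our conditions, and the converse fails even for stratified programs. For finite programs the conditions have a decidable sufficient form. Finally, we give a terminating strategy for *synchronous* programs, which read one element of each list per step and have no existential variables. Together with the decidable test, it determines whether a conjunction of literals over list variables is false for all lists. Whenever this strategy derives no unit clause for a new predicate, our conditions are necessary as well as sufficient for the correctness of its sequence.

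## 1 Introduction

The behaviour of a reactive system is an infinite sequence of events, and logic programs on infinite lists, or *ω-programs*, can describe such behaviours directly. Negation is essential in these descriptions: a property that holds forever is written as the negation of one that holds eventually. An unfold/fold system for ω-programs must therefore be able to unfold and fold negative literals.

These two operations are delicate. In the program $\{p\leftarrow\neg q,\ q\leftarrow\neg p\}$, one negative unfolding turns the first clause into $p\leftarrow p$ and changes the well-founded model (Fioravanti et al. 2004). Pettorossi, Proietti, and Senni (2010), cited below as PPS, avoid this problem by fixing a local stratification $\sigma$. They prove that the perfect model is preserved if folding obeys certain restrictions stated in terms of $\sigma$. For programs with unrestricted negation, preservation of the well-founded model is known for systems that unfold and fold with respect to positive literals (Seki 1993; Aravindan and Dung 1995; Roychoudhury et al. 2002).

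In this paper we prove a correctness theorem that covers both the negative rules and arbitrary programs. In place of strata we record where each literal comes from. Following these origins along an infinite dependency chain of the final program yields *threads*, which describe dependency chains of the initial program. We call a sequence *threaded* if suitable threads exist. Our results are the following.

(i) Every threaded sequence preserves the well-founded model, and every partial stable model of the initial program, extended with the new definitions, is a partial stable model of the final program (Theorem 1). The rules extend those of PPS: predicates may have several list arguments, both folding rules may act on several clauses, and repeated literals may be merged.

(ii) Every admissible sequence of PPS is threaded (Theorem 2). The inclusion is strict even for stratified programs and their original rules (Example 2).

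(iii) For finite programs there is a decidable sufficient test for being threaded (Proposition 1).

(iv) For synchronous programs, transformation and this test decide whether a conjunction of literals over list variables is always false, and whether it is never true. When the strategy derives no unit clause for a new predicate, its sequence is correct if and only if it is threaded (Theorem 3).

Section 2 recalls the programs and their semantics, and Section 3 gives the rules. Section 4 states the correctness results, Section 5 applies them to verification, and Section 6 compares them with earlier work. The proofs are in the Appendices.

## 2 Programs on Infinite Lists and Their Well-Founded Models

We use the typed language of PPS. Its types `fterm`, `elem`, and `ilist` denote, respectively, a non-empty Herbrand universe of finite terms, a finite non-empty alphabet $\Sigma$, and the set $\Sigma^\omega$. The list with head $s$ and tail $t$ is written $[\![s|t]\!]$. An *ω-program* is a set of clauses $H\leftarrow L_1\wedge\dots\wedge L_m$, where $H$ is an atom and the $L_i$ are literals. Unlike PPS, we allow a predicate to have any number of list arguments. A clause is a *unit clause* if $m=0$. A variable of a clause is *existential* if it does not occur in the head.

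A *valuation* $v$ gives each variable a value of its type. We call $v(L)$ a *ground literal* and $v(\gamma)$ an *instance* of the clause $\gamma$. Atoms have *sign* $+$ and negated atoms have sign $-$. The complement of a literal $L$ is written $\overline L$.

Let $I$ be a set of ground atoms. Keep those instances of clauses of $P$ that contain no literal $\neg B$ with $B\in I$, and delete their negative literals. We denote by $\Gamma_P(I)$ the least model of the resulting definite program. Each of its atoms has a finite *height*, the least height $h\geq1$ of a derivation of that atom.

A *partial stable model* of $P$ is a pair $(T,U)$ with $T\subseteq U$, $T=\Gamma_P(U)$, and $U=\Gamma_P(T)$. Put
$$T_0=\emptyset,\qquad U_\alpha=\Gamma_P(T_\alpha),\qquad T_{\alpha+1}=\Gamma_P(U_\alpha),$$
and take unions of the $T_\alpha$ at limit ordinals. The $T_\alpha$ increase and the $U_\alpha$ decrease, until they reach a partial stable model $(T_\infty,U_\infty)$, called the *well-founded model*. Every partial stable model $(T,U)$ satisfies $T_\infty\subseteq T$ and $U\subseteq U_\infty$ (Przymusinski 1990; Van Gelder 1993).

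For sets $I,J$ of ground atoms we write
$$[I,J]=I\cup\{\neg A\mid A\notin J\},$$
and we put $W(P)=[T_\infty,U_\infty]$. A ground literal $L$ is *true* if $L\in W(P)$, *false* if $\overline L\in W(P)$, and *undefined* otherwise. Thus $[U_\infty,T_\infty]$ is the set of literals that are not false. We say that $W(P)$ is *total* if no literal is undefined.

Let $\sigma$ map ground atoms to countable ordinals, and put $\sigma(\neg A)=\sigma(A)+1$. A clause is *locally stratified* w.r.t. $\sigma$ if in each instance the value of $\sigma$ on the head is at least its value on every body literal. If this holds for all clauses of $P$, then $W(P)$ is total and $T_\infty$ is the perfect model of $P$ (Van Gelder et al. 1991).

**Example 1.** Let $\Sigma=\{a,b\}$ and consider the program
$$\mathit{ev}([\![b|X]\!])\leftarrow\qquad\qquad \mathit{ev}([\![a|X]\!])\leftarrow\neg \mathit{ev}(X)$$
The atom $\mathit{ev}(a^kbw)$ is true for even $k$ and false for odd $k$. The atom $\mathit{ev}(a^\omega)$ is undefined, so the program has no local stratification.

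## 3 Transformation Rules

A *transformation sequence* $P_0,\dots,P_n$ starts from any ω-program and applies one of the rules below at each step. Predicates introduced by R1 are *new*, all others are *old*, and literals are called new or old accordingly. The order of the literals in a body is immaterial. Clauses and body literals are treated as occurrences, so equal clauses with different histories are kept apart. Clauses used for unfolding and definitions used for folding are first renamed apart.

A *selection* for conjunctions $B_1,\dots,B_m$ is a function $f$ that picks one literal occurrence $f(j)$ from each $B_j$.

**R1. Definition Introduction.** Add clauses $K\leftarrow B_1,\dots,K\leftarrow B_m$, with $m\geq 1$. Here $K$ consists of a fresh predicate applied to distinct variables, and the $B_j$ are non-empty conjunctions over the predicates of $P_0$. These clauses are the *definition* of the predicate. We write $\mathit{Defs}_k$ for the clauses so introduced up to $P_k$.

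**R2. Instantiation.** Replace a clause $\gamma$ containing a list variable $X$ by the clauses $\gamma\{X/[\![s|X]\!]\}$, for $s\in\Sigma$.

In the next two rules, $\gamma_j\colon K_j\leftarrow B_j$, for $j=1,\dots,m$, are all the clauses of the current program whose heads unify with the atom $A$ as finite terms. We require that no other head have a ground instance in common with $A$. This is automatic if $A$ has at most one list argument.

**R3. Positive Unfolding.** Replace $\gamma\colon H\leftarrow G\wedge A$ by the clauses $(H\leftarrow G\wedge B_j)\vartheta_j$, for $j=1,\dots,m$, where $\vartheta_j$ is a most general unifier of $A$ and $K_j$.

**R4. Negative Unfolding.** Suppose that $A=K_j\vartheta_j$ for all $j$ and that no $\gamma_j$ has existential variables. Replace $\gamma\colon H\leftarrow G\wedge\neg A$ by the clauses
$$H\leftarrow G\wedge\overline{f(1)}\vartheta_1\wedge\dots\wedge\overline{f(m)}\vartheta_m,$$
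one for each selection $f$ for $B_1,\dots,B_m$.

**R5. Subsumption.** Delete a clause with head $H\vartheta$, provided that $H\leftarrow$ is another clause of the current program.

In the next two rules, $\delta_j\colon K\leftarrow B_j$, for $j=1,\dots,m$, is the whole definition of a new predicate, as introduced by R1.

**R6. Positive Folding.** Replace clauses $\gamma_j\colon H\leftarrow G\wedge B_j\vartheta$, one for each $j$, by $H\leftarrow G\wedge K\vartheta$. For each existential variable $X$ of each $\delta_j$, the term $X\vartheta$ must be a variable that occurs neither in $H$, nor in $G$, nor in $Y\vartheta$ for another variable $Y$ of $\delta_j$.

**R7. Negative Folding.** Suppose that no $\delta_j$ has existential variables. Replace clauses
$$\gamma_f\colon\ H\leftarrow G\wedge\overline{f(1)}\vartheta\wedge\dots\wedge\overline{f(m)}\vartheta,$$
one for each selection $f$ for $B_1,\dots,B_m$, by $H\leftarrow G\wedge\neg K\vartheta$.

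**R8. Merging.** Replace $H\leftarrow G\wedge L\wedge L$, where $L$ is old, by $H\leftarrow G\wedge L$.

The rules of PPS are covered by R1–R5, the case $m=1$ of R6, and the case of R7 in which each $B_j$ is a single literal.

## 4 Correctness of the Transformation Rules

**Definition 1 (Correctness).** A transformation sequence $P_0,\dots,P_n$ is *correct* if $W(P_0\cup\mathit{Defs}_n)=W(P_n)$.

If both programs are locally stratified, this says that their perfect models are equal. To state our conditions we must keep track of the old literals that folding hides inside new ones.

**Definition 2 (Components and Origin Maps).** An old predicate has one *component*, written $*$, and one *frame*, $\{*\}$. The components of a new predicate are the literal occurrences in the bodies of its definition, and the components of each body form a frame.

A *link* of a predicate $p$ is a pair $\langle c,\lambda\rangle$, whose *source* $c$ is a component of $p$ and whose *label* $\lambda$ is a subset of $\{+,-\}$. An *origin map* from $p$ to $q$ assigns to each component of $q$ a formula built from links of $p$ by $\wedge$ and $\vee$.

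Given maps $\Phi$ from $p$ to $q$ and $\Psi$ from $q$ to $r$, we get the map $\Phi;\Psi$ from $p$ to $r$ as follows. In each formula of $\Psi$, replace every link $\langle c,\lambda\rangle$ by a copy of $\Phi(c)$ in which each label $\mu$ is changed to $\mu\cup\lambda$.

**Definition 3 (Annotation).** Each body literal $L$ of each clause $\gamma$ in the sequence carries two origin maps, $\Phi^+_{\gamma,L}$ and $\Phi^-_{\gamma,L}$, from the head predicate to the predicate of $L$. For $\varepsilon\in\{+,-\}$ they are defined as follows.

1. In a clause of $P_0$, we put $\Phi^\varepsilon_{\gamma,L}(*)=\langle *,\{\varepsilon\}\rangle$.
2. In a clause introduced by R1, where $L$ is the component $c$, we put $\Phi^\varepsilon_{\gamma,L}(*)=\langle c,\emptyset\rangle$.
3. In R3, the literal obtained from $L$ in $B_j$ gets $\Phi^\varepsilon_{\gamma,A};\Phi^\varepsilon_{\gamma_j,L}$.
4. In R4, the literal obtained from $L$ in $B_j$ gets $\Phi^\varepsilon_{\gamma,\neg A};\Phi^{-\varepsilon}_{\gamma_j,L}$.
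5. In R6 and R7, a component $c$ of the inserted literal gets the disjunction of the formulas $\Phi^\varepsilon(*)$ of all the occurrences matched with $c$. A literal of $G$ gets the componentwise disjunction of its maps $\Phi^\varepsilon$ in the folded clauses.
6. In R8, the merged literal gets the conjunction of the two maps $\Phi^+$ and the disjunction of the two maps $\Phi^-$.

In every other case a literal keeps its maps.

Informally, $\Phi^+$ applies when the head is asserted and $\Phi^-$ when it is denied. The link $\langle c,\lambda\rangle$ says that a literal comes from the component $c$ of the head, through unfoldings of literals whose signs form the set $\lambda$. With the rules of PPS every formula is a single link.

**Definition 4 (Routes, Bundles, and Threads).** Let $\gamma\in P_n$ have head $H$ and a body literal $L$, and let $v$ be a valuation. Then there is a *step* from $v(H)$ to $v(L)$ with map $\Phi^+_{\gamma,L}$, and a step from $\neg v(H)$ to $\overline{v(L)}$ with map $\Phi^-_{\gamma,L}$.

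A *hop* is a non-empty finite chain of steps from an atom to an atom, all of whose intermediate literals are negative. Its map is the composition of the maps of its steps. A hop is *positive* if it consists of one step. A *route* is an infinite chain of hops.

Consider a route through the atoms $H_0,H_1,\dots$, whose hops have maps $\Phi_0,\Phi_1,\dots$. A *bundle* on it consists, for each $t$, of

- a frame $C_t$ of the predicate of $H_t$, and
- a set $E_t$ of *edges* $(c,\lambda,c')$ with $c\in C_t$, $\lambda\subseteq\{+,-\}$, and $c'\in C_{t+1}$,

such that, for every $c'\in C_{t+1}$, the set of links $\{\langle c,\lambda\rangle\mid(c,\lambda,c')\in E_t\}$ satisfies the formula $\Phi_t(c')$.

A *thread* is an infinite sequence of edges $(c_t,\lambda_t,c_{t+1})\in E_t$, for $t\geq t_0$, where $t_0$ is arbitrary. It is *progressing* if $+\in\lambda_t$ for infinitely many $t$.

**Definition 5 (Threaded Transformation Sequence).** A transformation sequence is *threaded* if:

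**(T1)** every bundle on every route has a progressing thread, and

**(T2)** every bundle on every route made of positive hops has a progressing thread none of whose labels contains $-$.

**Theorem 1 (Correctness of Threaded Transformation Sequences).** *Let $P_0,\dots,P_n$ be a transformation sequence starting from an arbitrary ω-program, and let $D=P_0\cup\mathit{Defs}_n$.*

*(i) If (T1) holds, then $W(D)\subseteq W(P_n)$.*

*(ii) If (T2) holds, then every partial stable model of $D$ is a partial stable model of $P_n$, and $W(P_n)\subseteq W(D)$.*

*Hence every threaded sequence is correct. If $W(D)$ is total, then (T1) alone implies correctness.*

We now recall the hypothesis of PPS. A body atom $A$ of a clause is *$\sigma$-maximal* if $\sigma(v(A))\geq\sigma(v(L))$ for all body literals $L$ and valuations $v$. A clause with head $H$ is *$\sigma$-tight* if it has a $\sigma$-maximal atom $A$ with $\sigma(v(A))=\sigma(v(H))$ for all $v$. Let us call a clause *marked* if it is, or descends from, a clause obtained by positive unfolding w.r.t. a $\sigma$-maximal old atom. A sequence built with the rules of PPS is *admissible* w.r.t. $\sigma$ if:

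1. $P_0\cup\mathit{Defs}_n$ is locally stratified w.r.t. $\sigma$;
2. every positive folding uses a $\sigma$-tight definition, and the clause it folds is marked or has an old head;
3. every clause produced by negative folding is locally stratified w.r.t. $\sigma$.

**Theorem 2 (Admissible Sequences Are Threaded).** *Every admissible transformation sequence satisfies (T1) and (T2).*

Like admissibility, (T1) and (T2) refer to ground atoms. We get an effective test by ignoring arguments. An *abstract route* is defined like a route, except that consecutive steps need only agree in predicate and sign. The *abstract* versions of (T1) and (T2) quantify over abstract routes, and so imply (T1) and (T2), respectively.

**Proposition 1 (A Decidable Test).** *If $P_0$ is finite, the abstract versions of (T1) and (T2) are decidable. Both hold for every sequence that is admissible w.r.t. a function $\sigma$ depending only on predicate symbols.*

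The next example shows that the converse of Theorem 2 fails for a stratified program.

**Example 2.** Let $\Sigma=\{a,b\}$ and let $P_0$ be
$$f([\![a|X]\!])\leftarrow\qquad\quad f([\![b|X]\!])\leftarrow f(X)$$
$$e([\![a|X]\!])\leftarrow\neg f(X)\qquad e([\![a|X]\!])\leftarrow e(X)\qquad e([\![b|X]\!])\leftarrow e(X)$$
Here $f(w)$ says that $w$ contains an $a$, and $e(w)$ says that $w$ has a last $a$. We define the lists with infinitely many $a$'s by
$$\delta\colon\ \mathit{inf}(X)\leftarrow f(X)\wedge\neg e(X),$$
with components $c_1$ and $c_2$. After instantiating $X$ and unfolding both literals we have
$$\gamma_a\colon\ \mathit{inf}([\![a|X]\!])\leftarrow f(X)\wedge\neg e(X)\qquad\gamma_b\colon\ \mathit{inf}([\![b|X]\!])\leftarrow f(X)\wedge\neg e(X)$$
In both clauses $\Phi^+$ gives $\neg e(X)$ the link $\langle c_2,\{-\}\rangle$. It gives $f(X)$ the link $\langle c_2,\{-\}\rangle$ in $\gamma_a$ and the link $\langle c_1,\{+\}\rangle$ in $\gamma_b$.

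Let us fold $\gamma_b$ into $\mathit{inf}([\![b|X]\!])\leftarrow\mathit{inf}(X)$. A route that stays within $\mathit{inf}$ has the thread through $c_1$, with labels $\{+\}$. Any other route eventually uses only unchanged clauses of $P_0$. It then has the thread through $*$, with label $\{+\}$ on positive hops and $\{+,-\}$ on the others. So the sequence is threaded.

No admissible sequence containing $\delta$ can put $\mathit{inf}$ into a body. The negative folding rule of PPS does not apply to $\delta$. Positive folding requires tightness, and hence $\sigma(f(a^\omega))>\sigma(e(a^\omega))$, whereas the first clause for $e$ forces the opposite inequality.

If we fold $\gamma_a$ as well, the route that repeats $\mathit{inf}(a^\omega)$ has a bundle with labels $\{-\}$ only. Our conditions reject this sequence, and indeed the true atom $\mathit{inf}(a^\omega)$ becomes false.

**Example 3.** Starting from the program of Example 1, define
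$$\mathit{both}(X,Y)\leftarrow\mathit{ev}(X)\wedge\mathit{ev}(Y)\qquad\mathit{one}(X,Y)\leftarrow\mathit{ev}(X)\qquad\mathit{one}(X,Y)\leftarrow\mathit{ev}(Y)$$
Instantiate $X$ and $Y$ in these clauses and unfold their atoms. Two applications of R7 turn the clauses in which both lists begin with $a$ into
$$\mathit{both}([\![a|X]\!],[\![a|Y]\!])\leftarrow\neg\mathit{one}(X,Y)\qquad\mathit{one}([\![a|X]\!],[\![a|Y]\!])\leftarrow\neg\mathit{both}(X,Y)$$
The final program has no positive body literal, so (T2) holds vacuously. A hop between new atoms maps each component $c$ to $\langle c,\{+,-\}\rangle$, and routes that reach old atoms are treated as in Example 2. So (T1) holds and the sequence is correct.

The final program has an additional partial stable model, in which $\mathit{both}(a^\omega,a^\omega)$ is true and $\mathit{one}(a^\omega,a^\omega)$ is false. Thus the inclusion between the sets of partial stable models in Theorem 1(ii) can be strict.

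**Example 4.** Neither condition can be dropped. The clause $p\leftarrow p$ derived in the Introduction has the link $\langle *,\{+,-\}\rangle$. There (T1) holds, (T2) fails, and the undefined atom $p$ becomes false.

Now take $P_0=\{p\leftarrow p\}$, define $r\leftarrow\neg p$, and use R7 to turn $p\leftarrow p$ into $p\leftarrow\neg r$. Condition (T2) holds vacuously. The hop from $r$ to $r$ has label $\{-\}$, so (T1) fails, and the true atom $r$ becomes undefined.

## 5 Verifying Properties of Synchronous ω-Programs by Transformation

The verification method of PPS first derives a monadic program and then passes it to a separate decision procedure. We show that, in the absence of existential variables, the second step can itself be performed by transformation, even without stratification.

**Definition 6 (Synchronous ω-Programs).** A finite ω-program is *synchronous* if each clause has the form
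$$p([\![s_1|X_1]\!],\dots,[\![s_k|X_k]\!])\leftarrow B,$$
where $k\geq0$, the $s_i$ belong to $\Sigma$, the $X_i$ are distinct variables, and every argument in $B$ is one of the $X_i$.

This class contains the monadic programs of PPS without existential variables, including the final programs of their two verification examples.

Let $P$ be synchronous. A *goal* is a non-empty conjunction of distinct literals over the predicates of $P$, all of whose arguments are list variables. It is true under a valuation if all its literals are true in $W(P)$, and false if one of them is false. For a goal $Z$, let $\delta_Z$ be the clause $\mathit{new}_Z(\mathit{vars}(Z))\leftarrow Z$.

The *canonical sequence* for $P$ and a goal $G$ introduces $\delta_G$ and then processes each introduced definition $\delta_Z$ once, as follows.

*Step 1.* Instantiate each variable of $\delta_Z$ once.

*Step 2.* In every resulting clause, unfold once each literal that comes from $Z$, and merge repeated literals.

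*Step 3.* Fold every resulting non-empty body $Z'$ using $\delta_{Z'}$, introducing this definition if it is not yet present.

Rule R4 is applicable in Step 2, because an instantiated atom that unifies with a head of $P$ is an instance of that head. The strategy terminates, because only finitely many literals can be formed from the predicates of $P$ and the variables of $G$. We call the sequence *clean* if its final program has no unit clause for a new predicate.

**Theorem 3 (Completeness and Exactness).** *Let $P$ be a synchronous ω-program and $G$ a goal, and consider their canonical sequence.*

*(i) $G$ is true under no valuation iff the sequence is clean and satisfies (T1).*

*(ii) $G$ is false under every valuation iff the sequence is clean and threaded.*

*(iii) If the sequence is clean, then it is correct iff it is threaded.*

*All three statements also hold with the decidable abstract versions of (T1) and (T2).*

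**Example 5.** For the program of Example 2 and $G=e(X)\wedge\neg f(X)$, the only final clause for a new predicate is $\mathit{new}_G([\![b|X]\!])\leftarrow\mathit{new}_G(X)$. The thread through $e(X)$ has labels $\{+\}$. Hence $G$ is always false, that is, $e$ is contained in $f$.

For the program of Example 1 and $G=\mathit{ev}(X)\wedge\neg\mathit{ev}(X)$, the only such clause is $\mathit{new}_G([\![a|X]\!])\leftarrow\mathit{new}_G(X)$. Here the two components exchange places at every hop, and the labels alternate between $\{+\}$ and $\{-\}$. So (T1) holds and (T2) fails. Accordingly, $G$ is never true, but it is undefined for $X=a^\omega$.

## 6 Related Work and Conclusions

The closest result is the correctness theorem of PPS, which continues the work of Tamaki and Sato (1984), Seki (1991), Fioravanti et al. (2004), and Seki (2010). Theorems 1 and 2 extend it in the programs covered, the rules allowed, and the conditions imposed. We use the lemma of PPS on the preservation of local stratification, but not their correctness theorem. Folding several clauses at once and applying Boolean laws are familiar rules in this literature; our contribution concerns when they can be combined with the negative rules.

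Seki (1993), Aravindan and Dung (1995), and Roychoudhury et al. (2002) treat the well-founded semantics without the negative rules. The last of these systems also folds with recursive clauses, which ours does not. Seki (2009) gives conditions under which negative unfolding preserves the answer sets of non-stratified programs. Our theorem does not subsume results on the exact preservation of stable models, since it gives only one inclusion. Kobayashi et al. (2020) develop fold/unfold transformations for a two-valued logic with least and greatest fixpoints.

Two tools in our proofs come from elsewhere. The first is the description of the well-founded model by the signs along infinite branches, which belongs to justification theory (Denecker and De Schreye 1993; Denecker et al. 2015) and to the game semantics of Galanaki et al. (2008). Lemma 1 below is a version of it.

The second is the use of progressing threads, checked by Büchi automata. This underlies size-change termination (Lee et al. 2001) and cyclic proofs (Brotherston and Simpson 2011). Our proof of Theorem 3 follows the pattern of completeness proofs for the linear-time μ-calculus (Dax et al. 2006). Van den Eede (2026) gives a cyclic calculus for non-monotone inductive definitions, whose trace condition is akin to (T1). That calculus establishes sequents about two-valued well-founded models. Theorem 1 instead compares the three-valued models of two programs, and (T2) is what keeps undefined atoms undefined.

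We have shown that negative unfolding and negative folding can be justified without any stratification. Necessity of our conditions is established only for clean canonical sequences, and decidability only for their abstract versions. Extending the theorem to folding with recursive definitions is left open.

## Appendix A. Proofs for Section 4

### A.1 Supports

A *support* for $P$ is a directed graph whose nodes carry ground literals, such that:

- the successors of a node carrying $A$ carry exactly the body literals of some instance with head $A$;
- if a node carries $\neg A$, then every instance with head $A$ has a body literal whose complement is carried by a successor, and every successor arises in this way.

A support is *strong* if every infinite path has only finitely many positive nodes. It is *weak* if no infinite path consists of positive nodes only. A support *on* a set $V$ of literals has the elements of $V$ as its nodes.

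**Lemma 1.**

*(a) If $T=\Gamma_P(U)$ and $U=\Gamma_P(T)$, then there is a weak support on $[U,T]$.*

*(b) There is a strong support on $W(P)$.*

*(c) Every literal in a strong support is true, and no literal in a weak support is false.*

*(d) If the literals of a weak support are exactly those of $[U,T]$, then $U\subseteq\Gamma_P(T)$ and $\Gamma_P(U)\subseteq T$.*

*Proof.* (a) For $A\in U=\Gamma_P(T)$, use the last instance in a derivation of $A$ of least height. Its body lies in $[U,T]$, and its body atoms have smaller height. For $A\notin T=\Gamma_P(U)$, every instance with head $A$ contains an atom $B\notin T$ or a literal $\neg B$ with $B\in U$. Take the complement of that literal as a successor of $\neg A$. Heights decrease along positive paths, so the support is weak.

(b) Give $A\in T_\infty$ the rank $(\alpha,h)$, where $\alpha$ is least with $A\in\Gamma_P(U_\alpha)$ and $h\geq 1$ is its height there. For $A\notin U_\infty$, give $\neg A$ the rank $(\alpha,0)$, where $\alpha$ is least with $A\notin U_\alpha$. Order ranks lexicographically.

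An atom of rank $(\alpha,h)$ heads an instance whose body atoms have smaller height in $\Gamma_P(U_\alpha)$ and whose negated atoms lie outside $U_\alpha$. All its body literals have smaller rank. If $\neg A$ has rank $(\alpha,0)$, every instance with head $A$ contains an atom $B\notin U_\alpha$ or a literal $\neg B$ with $B\in T_\alpha$. The complement of that literal has rank at most $(\alpha,0)$. With these successors, ranks never increase, and they decrease after each positive node. So the support is strong.

(c) Suppose that a node of a strong support and a node of a weak support carry complementary literals. The positive node determines an instance, and the negative node has a successor complementary to one of its body literals. Hence the two nodes have successors that again carry complementary literals. Iterating gives two infinite paths. The path in the strong support is eventually negative, so the other is eventually positive, a contradiction.

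If $L$ is not true, then $\overline L$ lies in the weak support on $[U_\infty,T_\infty]$ given by (a). If $L$ is false, then $\overline L$ lies in the strong support given by (b). Both claims follow.

(d) The successor relation between positive nodes is well founded, and every negative node carries some $\neg B$ with $B\notin T$. By induction, all atoms of the support belong to $\Gamma_P(T)$. Next, if $A\notin T$, then $\neg A$ is in the support, so every instance with head $A$ contains an atom outside $T$ or a literal $\neg B$ with $B\in U$. Thus $T$ is a model of the definite program whose least model is $\Gamma_P(U)$. ∎

### A.2 Transferring a Support along the Sequence

We use four facts about instances, in the notation of the rules.

**(I1)** In R2, the derived clauses together have the same instances as $\gamma$.

**(I2)** In R3, the instances of the derived clauses are exactly those obtained from an instance $v(\gamma)$ by replacing $v(A)$ with the body of an instance with head $v(A)$. Indeed, constructors are injective, so every valuation equating $A$ and $K_j$ factors through $\vartheta_j$.

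**(I3)** In R4, the instances with head $v(A)$ are exactly the $v(\gamma_j\vartheta_j)$. In R7, the instances of the definition with head $v(K\vartheta)$ are exactly the $v(\delta_j\vartheta)$. Both claims hold because there are no existential variables.

**(I4)** In R6, if $u(\delta_j)$ has head $v(K\vartheta)$, then $v(H)\leftarrow v(G)\wedge u(B_j)$ is an instance of $\gamma_j$. To see this, modify $v$ by giving $X\vartheta$ the value $u(X)$, for each existential variable $X$ of $\delta_j$. The variables $X\vartheta$ are distinct and do not occur in $H$, $G$, or $K\vartheta$.

Fix a support $\mathcal S$ for $D=P_0\cup\mathit{Defs}_n$ on a set $V$ of literals. For old $M,M'\in V$, write $M\xrightarrow{\lambda}M'$ if $\mathcal S$ has a path from $M$ to $M'$ such that $\lambda$ is the set of signs of its nodes, the last node excluded. The case $\lambda=\emptyset$ is the path of length zero.

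A *reason* for a ground literal $L$ is a set of pairs $(c,M)$, with $M\in V$ old, of the following form.

- If $L$ is old, it is $\{(*,L)\}$.
- If $L$ is a new atom, it is $\{(c,u(c))\mid c\text{ in the body of }\delta\}$, for one instance $u(\delta)$ of a defining clause with head $L$.
- If $L$ is $\neg K$ with $K$ new, it consists of pairs $(c,\overline{u(c)})$, where $u(\delta)$ is an instance of a defining clause with head $K$ and $c$ is in the body of $\delta$. It contains at least one such pair for each such instance.

Every $L\in V$ has a reason. For a new $L$, its successors in $\mathcal S$ provide one.

For reasons $S$ and $S'$, write $S\rhd_\Phi S'$ if, for each $(c',M')\in S'$, the formula $\Phi(c')$ is true when a link $\langle c,\lambda\rangle$ is read as
$$M\xrightarrow{\lambda}M'\ \text{ for some }(c,M)\in S.$$
We then have
$$S\rhd_\Phi S'\ \text{ and }\ S'\rhd_\Psi S''\quad\text{imply}\quad S\rhd_{\Phi;\Psi}S''.\tag{1}$$
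Indeed, let $(c'',M'')\in S''$, and let a link $\langle c',\lambda\rangle$ of $\Psi(c'')$ be true through $(c',M')\in S'$. The formula $\Phi(c')$ is true for $M'$. By concatenating paths, it is true for $M''$ after $\lambda$ is added to its labels. So each true link of $\Psi(c'')$ is replaced by a true formula, and (1) follows because formulas are monotone.

We say that $S$ *covers* $L$ *via* $\Phi$ if $S\rhd_\Phi S'$ for some reason $S'$ for $L$.

**Lemma 2.** *Let $0\leq k\leq n$, and let $F$ be a ground atom whose predicate is old or defined in $\mathit{Defs}_k$.*

*(+) For every reason $S$ for $F$, some clause $\gamma\in P_k$ has an instance $v(\gamma)$ with head $F$ such that $S$ covers $v(L)$ via $\Phi^+_{\gamma,L}$ for every body literal $L$.*

*(−) For every reason $S$ for $\neg F$ and every instance $v(\gamma)$ with $\gamma\in P_k$ and head $F$, there is a body literal $L$ such that $S$ covers $\overline{v(L)}$ via $\Phi^-_{\gamma,L}$.*

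*Proof.* We use induction on $k$. For $k=0$ both claims follow from the definition of a support, using paths of length one. In the induction step, (+) needs attention only if the instance given by the hypothesis belongs to a removed clause, and (−) only for instances of added clauses. The hypothesis is always applied to $P_k$.

*R1.* For the new predicate, both claims follow from the definition of a reason, using paths of length zero.

*R2.* Use (I1).

*R3.* For (+), $S$ covers $v(A)$ with some reason $S'$. By (+) for $S'$, there is an instance with head $v(A)$ whose body literals are all covered by $S'$. Conclude by (I2) and (1).

For (−), the given instance comes, by (I2), from an instance of $\gamma$ and an instance of some $\gamma_j$. Apply (−) to the former. If the literal obtained is in $G$, we are done. Otherwise $S$ covers the negation of the unfolded atom with some reason $S'$. Apply (−) to $S'$ and the instance of $\gamma_j$, and use (1).

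*R4.* For (+), $S$ covers $\neg v(A)$ with some reason $S'$. Applying (−) to $S'$ and each $v(\gamma_j\vartheta_j)$ gives a selection $f$. By (1), the instance under $v$ of the clause derived for $f$ is as required.

For (−), consider the instance under $v$ of the clause derived for a selection $f$, and apply (−) to $v(\gamma)$. Unless the literal obtained is in $G$, $S$ covers $v(A)$ with some reason $S'$. By (+) and (I3), there is a $j$ such that $S'$ covers every body literal of $v(\gamma_j\vartheta_j)$, in particular $v(f(j)\vartheta_j)$. By (1), $S$ covers this literal via $\Phi^-_{\gamma,\neg A};\Phi^+_{\gamma_j,f(j)}$, as required.

*R5.* For (+), use an instance of the subsuming unit clause.

*R6.* For (+), suppose that the hypothesis gives $v(\gamma_j)$. The pairs $(c,v(c\vartheta))$, for $c$ in $B_j$, form a reason for $v(K\vartheta)$ and satisfy the formulas assigned to their components. The literals of $G$ remain covered, since each of their formulas has only gained disjuncts.

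For (−), fix $v$. For every $j$ and every instance $u(\delta_j)$ with head $v(K\vartheta)$, apply (−) to the instance of $\gamma_j$ given by (I4). If one application gives a literal of $G$, we are done. Otherwise each gives a pair $(c,\overline{u(c)})$. These pairs form a reason with which $S$ covers $\neg v(K\vartheta)$.

*R7.* For (+), suppose that the hypothesis gives $v(\gamma_f)$. By (I3), the pairs $(f(j),\overline{v(f(j)\vartheta)})$ form a reason for $\neg v(K\vartheta)$. Each satisfies a disjunct of the formula of its component. The literals of $G$ remain covered.

For (−), fix $v$ and apply (−) to every $v(\gamma_f)$. If one application gives a literal of $G$, we are done. Otherwise each gives an occurrence matched with a component picked by $f$. Call the components so obtained *good*. Every selection picks a good component, so some $B_j$ consists of good components only. The pairs $(c,v(c\vartheta))$, for $c$ in this $B_j$, form a reason with which $S$ covers $v(K\vartheta)$.

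*R8.* An old literal has at most one reason. In (+) this reason satisfies both formulas, and in (−) it satisfies at least one. ∎

*Proof of Theorem 1.* Let $\mathcal S'$ be the graph whose nodes are the pairs $(L,S)$, with $S$ a reason for $L$. Such a node carries $L$, and its successors are chosen by Lemma 2 for $k=n$. Then $\mathcal S'$ is a support for $P_n$ containing every literal of $V$.

Take a path of $\mathcal S'$ with infinitely many positive nodes $(H_0,S_0),(H_1,S_1),\dots$. It determines a route, and by (1) the maps of its hops satisfy $S_t\rhd_{\Phi_t}S_{t+1}$. Since $H_t$ is an atom, $S_t$ is a function whose domain is a frame $C_t$. Therefore the sets
$$E_t=\{(c,\lambda,c')\mid S_t(c)\xrightarrow{\lambda}S_{t+1}(c')\}$$
form a bundle. Concatenating the paths that correspond to the edges of a progressing thread gives an infinite path of $\mathcal S$ with infinitely many positive nodes. If no label of the thread contains $-$, all nodes of that path are positive. It follows that:

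- if (T1) holds and $\mathcal S$ is strong, then $\mathcal S'$ is strong;
- if (T2) holds and $\mathcal S$ is weak, then $\mathcal S'$ is weak.

For (i), take a strong $\mathcal S$ on $W(D)$ by Lemma 1(b), and apply Lemma 1(c) to $\mathcal S'$.

For (ii), let $(T,U)$ be a partial stable model of $D$, and take a weak $\mathcal S$ on $V=[U,T]$ by Lemma 1(a). If a new atom $K$ has a reason, then $K\in\Gamma_D(T)=U$. If $\neg K$ has a reason, then $K\notin\Gamma_D(U)=T$. So the literals of $\mathcal S'$ are exactly those of $[U,T]$, and Lemma 1(d) gives
$$U\subseteq\Gamma_{P_n}(T),\qquad\Gamma_{P_n}(U)\subseteq T.$$
This argument did not use $T\subseteq U$. Exchanging $T$ and $U$ gives the reverse inclusions, so $(T,U)$ is a partial stable model of $P_n$. Applying this to the well-founded model of $D$ yields $W(P_n)\subseteq W(D)$.

Finally, $W(P_n)$ contains no complementary literals. So if $W(D)$ is total, the inclusion in (i) is an equality. ∎

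### A.3 Admissible Sequences

Fix a sequence that is admissible w.r.t. $\sigma$. By Lemma 1 of PPS, every program in it is locally stratified w.r.t. $\sigma$.

A *slot* of a clause $\gamma$ is a pair $(L,c')$ consisting of a body literal and a component of its predicate. The formula $\Phi^+_{\gamma,L}(c')$ is a single link, whose source and label we attribute to the slot. We define the *direct* slots inductively.

- In $P_0\cup\mathit{Defs}_n$, they are the slots of positive literals.
- A slot created by R3 comes from a slot of $\gamma_j$, with some source $c$, and from the slot $(A,c)$ of $\gamma$. It is direct if both of these are.
- Slots of the literals created by R4 and R7 are not direct.
- Every other slot keeps the status of the slot whose link it inherits. This includes the slots created by R6.

A component $c$ of the head predicate is *spent* in $\gamma$ if no direct slot of $\gamma$ has the link $\langle c,\emptyset\rangle$. Since composition only enlarges labels, a component spent in $\gamma$ is spent in every clause derived from $\gamma$.

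A body literal $L$ is *top* in $v(\gamma)$ if it is an atom and $\sigma(v(L))$ equals the stratum of the head. The component $*$ is *high* at every old ground atom. A component $c$ is high at a new ground atom $K$ if its defining clause has an instance $u(\delta)$ with head $K$ in which $c$ is top.

**Lemma 3.** *Let $\gamma$ be a clause in the sequence, with head $H$, and let $v$ be a valuation.*

*(a) Labels of direct slots are subsets of $\{+\}$. If $H$ is old, no slot has an empty label.*

*(b) If a direct slot has the link $\langle c,\emptyset\rangle$, no other direct slot has source $c$.*

*Moreover, if $L$ is top in $v(\gamma)$, then:*

*(c) for every $c'$ high at $v(L)$, the slot $(L,c')$ is direct and its source is high at $v(H)$;*

*(d) if $L$ is new, its predicate is defined by a single $\sigma$-tight clause;*

*(e) if $L$ is new or $\gamma$ is marked, some component high at $v(H)$ is spent in $\gamma$.*

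*Proof.* We use induction along the sequence. All claims are immediate for clauses of $P_0\cup\mathit{Defs}_n$. Let $\eta$ be derived from $\gamma$.

Claim (a) follows from Definition 3. For (b), only R3 needs attention. Let a direct slot $s$ of $\eta$ have the link $\langle c,\emptyset\rangle$. If $s$ lies in $G$, it was the only direct slot of $\gamma$ with source $c$, and it remains the only one. Otherwise $s$ comes from a direct slot $(A,c_1)$ with link $\langle c,\emptyset\rangle$ and a direct slot of $\gamma_j$ with link $\langle c_1,\emptyset\rangle$. By induction these are the only direct slots with their respective sources, so (b) holds for $s$.

Now let $L$ be top in $v(\eta)$. It was not created by R7, which creates a negative literal. Nor was it created by R4, since an atom so created has stratum below that of the head. Hence $\gamma$ has a corresponding instance $v'(\gamma)$, with the same head, which contains a top literal $L_0$:

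- If $L$ is inherited, $L_0$ is the corresponding literal of $\gamma$.
- If $L$ is created by R3, $L_0$ is $A$. Indeed, the stratum of $v'(A)$ lies between those of $v(L)$ and of the head, which are equal. For the same reason $L$ is top in the corresponding instance of $\gamma_j$.
- If $L$ is created by R6, $L_0$ is the literal matched with the $\sigma$-maximal atom of the tight definition.

For an inherited $L$, (c) and (d) follow by induction. For R3, apply (c) first to $\gamma_j$ and then to $\gamma$, and obtain (d) from $\gamma_j$. For R6, (d) is part of admissibility. If $c'$ is high at $v(L)$ through $u(\delta)$, then (I4) gives an instance of $\gamma$, with the same head, in which the literal matched with $c'$ is top. Claim (c) follows by induction.

It remains to prove (e). If the head is old, $*$ is spent by (a). So let the head be new.

*Case 1: the step unfolds an old atom $A$ that is top in $v'(\gamma)$.* By (c), the slot $(A,*)$ is direct and its source $c$ is high. By (b), no other direct slot has the link $\langle c,\emptyset\rangle$. By (a) for $\gamma_j$, the slots that replace $(A,*)$ have non-empty labels. So $c$ is spent in $\eta$.

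*Case 2: otherwise.* Since spent components stay spent, it suffices to show that $L_0$ is new or $\gamma$ is marked.

Suppose that $\eta$ is marked. If $\gamma$ were not, the step would unfold a $\sigma$-maximal old atom. That atom would be top because $L_0$ is, and we would be in Case 1.

Suppose instead that $L$ is new. If $L$ is inherited, $L_0$ is new. If $L$ is created by R3, then $L_0=A$ is top, and it is new because we are not in Case 1. If $L$ is created by R6, then $\gamma$ is marked by admissibility. ∎

*Proof of Theorem 2.* Consider a bundle on a route through $H_0,H_1,\dots$. By local stratification, $\sigma(H_{t+1})\leq\sigma(H_t)$, and the inequality is strict unless the hop is positive. After discarding a prefix, we may therefore assume that all hops are positive and that each $H_t$, including the first, is reached as a top literal.

Let $N_t$ be the set of components high at $H_t$. By Lemma 3(d), the predicate of $H_t$ has only one frame, and $N_t$ is a non-empty subset of it. By (a) and (c), each $c'\in N_{t+1}$ has a link $\langle c,\lambda\rangle$ with $c\in N_t$ and $\lambda\subseteq\{+\}$. The bundle must contain the edge $(c,\lambda,c')$. Calling $c$ the parent of $c'$, we get a forest inside the bundle, with finite levels $N_t$.

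This forest has infinitely many edges labelled $\{+\}$. Otherwise all labels would eventually be empty, and by (a) all $H_t$ would eventually be new. The parent map $N_{t+1}\to N_t$ would then be injective by (b), and not surjective by (e). The sizes of the $N_t$ would decrease forever.

Call a node *rich* if infinitely many edges labelled $\{+\}$ lie below it. Some root is rich, and every rich node has a rich child, so there is a thread of rich nodes. If its labels were eventually empty, then by (b) its nodes would eventually have only one child each, and they would not be rich. Hence the thread is progressing. None of its labels contains $-$, so both (T1) and (T2) hold. ∎

### A.4 The Abstract Test

*Proof of Proposition 1.* Up to propositional equivalence there are finitely many origin maps between the predicates of $P_n$. Composition is defined by substitution, so it respects equivalence. We can therefore compute the maps of all abstract hops, together with whether the hops are positive, by appending steps until no new map appears.

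Consider the finite alphabet of tuples $(p,C,E,q,C',b)$ with the following properties: $C$ and $C'$ are frames of $p$ and $q$; the edge set $E$ meets the requirement of Definition 4 for some abstract hop from $p$ to $q$; and $b$ records whether that hop is positive. Bundles on abstract routes are represented by the infinite words in which consecutive letters agree on their shared predicate and frame. These words form an ω-regular language, and so do those made of positive hops.

A Büchi automaton can guess a thread and check that it is progressing. For (T2) it also avoids labels containing $-$. Each abstract condition is thus an inclusion between effectively given ω-regular languages, which is decidable (Thomas 1990).

For the second claim, let $\sigma$ depend only on predicates. Then being top and being high also depend only on predicates, and the proof of Theorem 2 applies unchanged to abstract routes. ∎

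## Appendix B. Proof for Section 5

*Proof of Theorem 3.* The definitions in $D$ are non-recursive and do not affect old predicates. Hence an instance of $\mathit{new}_G$ has the same truth value in $W(D)$ as the corresponding instance of $G$ has in $W(P)$.

Suppose that the sequence is clean. Every final clause for a new predicate then has a new atom as its body, so all new atoms are false in $W(P_n)$. Under (T1), Theorem 1(i) shows that $G$ is never true. Under (T2), Theorem 1(ii) shows that $G$ is always false. This proves the "if" parts of (i) and (ii).

For the converses we establish the abstract conditions. The clauses of $P$ are unchanged, so abstract routes through old predicates satisfy both conditions, as in Example 2. The final clauses for new predicates contain neither old predicates nor negation. Every other abstract route therefore consists of positive hops between new predicates.

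A *chain* is a sequence $\eta_0,\eta_1,\dots$ of final clauses in which $\eta_t$ has head predicate $\mathit{new}_{Z_t}$ and body predicate $\mathit{new}_{Z_{t+1}}$, with $Z_0=G$. We require that it be infinite or end in a unit clause. All new predicates are reachable from $\mathit{new}_G$. Thus every unit clause for a new predicate ends a chain, and every abstract route through new predicates is a suffix of a chain.

Given a chain, say that $L\in Z_t$ *produces* $L'\in Z_{t+1}$ if, in the derivation of $\eta_t$, an occurrence of $L'$ came from unfolding $L$. By Definition 3, the map $\Phi^+$ of $\eta_t$ sends the component $L'$ to
$$\bigwedge_{L\text{ produces }L'}\langle L,\{\mathrm{sign}(L)\}\rangle.$$
So the edges $(L,\{\mathrm{sign}(L)\},L')$, for $L$ producing $L'$, form a bundle that is contained in every other bundle on the same abstract route.

We have $\mathit{vars}(Z_{t+1})\subseteq\mathit{vars}(Z_t)$. Choose a valuation $v$ as follows. If $Y\in\mathit{vars}(Z_t)$, the element of $v(Y)$ at position $t$ is the one used to instantiate $Y$ in $\eta_t$. All other elements are arbitrary. Let $v_t$ be obtained from $v$ by deleting the first $t$ elements of every list.

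Form the graph with nodes $(t,L)$, for $L\in Z_t$. The node $(t,L)$ carries $v_t(L)$, and its successors are the nodes $(t+1,L')$ such that $L$ produces $L'$. By (I2) and (I3), this graph is a support for $P$, and it contains every literal of $v(G)$. Its infinite paths are the threads of the least bundle just described. There are three cases of interest.

- If the chain ends in a unit clause, the support has no infinite path and is strong.
- If a suffix of the chain violates the abstract version of (T1), the least bundle has no progressing thread, and the support is strong.
- If a suffix violates the abstract version of (T2), the least bundle has no thread labelled $\{+\}$ throughout, and the support is weak.

By Lemma 1(c), $v(G)$ is true in the first two cases and is not false in the third. This proves the "only if" parts of (i) and (ii), with the abstract conditions.

For (iii), suppose that a clean sequence is correct. Then all instances of $\mathit{new}_G$ are false in $W(D)$, so $G$ is always false and (ii) applies. The converse is Theorem 1. ∎
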